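# The critical gain of the subspace iteration method for the algebraic Riccati equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Cayley subspace iteration of Lin and Simoncini for $A^*X+XA-XBB^*X+C^*C=0$, with $A$ stable and zero initial guess. We ask how small the $H^\infty$ gain of the system must be for the $k$th iterate to give a stabilizing feedback. For prescribed shifts, and allowing complex data, the critical gain $\gamma$ satisfies $\pi/(2\gamma)=\Lambda+O(1)$. Here $\Lambda$ is the norm of a scalar interpolation operator, and the error term is bounded by an absolute constant. The infimum of $\gamma$ over all choices of $k$ shifts is exactly $\tan(\pi/(4k+2))$, and for one repeated shift $\gamma\sim\pi^2/(4\log k)$. The iteration can therefore destabilize systems of arbitrarily small gain, even when $A$ is Hermitian. If $A$ is Hermitian and also $B=C^*$, every iterate is stabilizing, for all shifts and all gains.

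## 1. Introduction

Consider the algebraic Riccati equation

$$A^*X+XA-XFX+G=0,\qquad F=BB^*,\quad G=C^*C, \tag{1.1}$$

with $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times q}$ and $C\in\mathbb C^{p\times n}$. Throughout, $A$ is stable, meaning that its spectrum lies in the open left half plane. A matrix $X$ is *stabilizing* if $A-FX$ is stable. Lin and Simoncini [10] approximate the stabilizing solution $X_+$ by the iteration

$$\begin{bmatrix}M_j\\N_j\end{bmatrix}=(\mathcal H+\alpha_jI)^{-1}(\mathcal H-\bar\alpha_jI)\begin{bmatrix}I\\X_{j-1}\end{bmatrix},\quad X_j=N_jM_j^{-1},\quad \mathcal H=\begin{bmatrix}A&-F\\-G&-A^*\end{bmatrix}, \tag{1.2}$$

where $\Re\alpha_j>0$. We always take $X_0=0$. The quadratic ADI and RADI methods then generate the same matrices [3], so our results also apply to them.

The iterates have a residual of rank at most $p$ [10, 3, 4] and can be interpreted through rational interpolation [15]. They increase monotonically, and they converge to $X_+$ if the shifts satisfy the non-Blaschke condition $\sum_j\Re\alpha_j/(1+|\alpha_j|^2)=\infty$ [11].

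Less is known about the feedback $B^*X_k$ obtained when the iteration is stopped. Newton's method preserves the stabilizing property at every step [8]. Finite horizon Riccati recursions need not do so [5]. For a general approximation, perturbation theory guarantees stability once the error is small relative to the conditioning of the exact closed loop [13, Corollary 4.3]. That criterion involves $X_+$ and concerns the final phase of convergence.

Two observations in [10] suggest a different question. The small matrix that represents $X_k$ depends on $B$ only through $k$ samples of the transfer function

$$\Phi(s)=C(sI-A)^{-1}B .$$

Also, in the Toeplitz example of that paper, merely scaling $B$ changes the behavior of the method completely. We therefore fix the shifts $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_k)$ and ask for their **critical gain**

$$\gamma(\boldsymbol\alpha)=\inf\{\|\Phi\|_\infty:\ A\text{ is stable and }A-FX_k\text{ is not}\},$$

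where the infimum runs over complex data of all dimensions. Since $0\preceq X_k\preceq X_+$ and both bounds are stabilizing, one might expect a small gain theorem with a universal threshold. We show that there is none, and that

$$\Lambda(\boldsymbol\alpha)-c_0\le\frac{\pi}{2\gamma(\boldsymbol\alpha)}\le\Lambda(\boldsymbol\alpha)+1,\qquad \inf_{\alpha_1,\dots,\alpha_k}\gamma(\boldsymbol\alpha)=\tan\frac{\pi}{4k+2}.$$

Here $c_0$ is an absolute constant, and $\Lambda$ is the analogue, for the given shifts, of Landau's constant for partial sums of bounded power series [9]. These results are Theorems 4.3 and 5.2. Theorem 6.1 shows that no restriction on the gain is needed when $A=A^*$ and $F=G$. We are not aware of earlier results of either kind for (1.2).

Our main tool is an inner–outer factorization. The state space formula for the inner factor is classical [2]. Related factorizations underlie the $SU(2)$ nonlinear Fourier transform, where Lipschitz estimates are known in metrics of $L^2$ type [1]. We need pointwise estimates with sharp constants. The use of angles between graphs to decide stability is borrowed from the theory of the $\nu$-gap [14].

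We use the following notation. The symbol $\|\cdot\|$ denotes the Euclidean norm, its induced norm, or the norm of $L^2(\imath\mathbb R,d\omega/2\pi)$. The supremum norm on the imaginary axis is $\|\cdot\|_\infty$, and $H^2$ is the Hardy space of the right half plane. The set $\mathcal R$ consists of the scalar or matrix rational functions that are bounded in that half plane. We put $f^\sim(s)=f(-\bar s)^*$.

For a rational $f$ bounded on the axis, $P_-f$ and $P_+f$ are the sums of its principal parts in the right and left half plane, respectively. Thus

$$f=f(\infty)+P_-f+P_+f,\qquad P_+f=(P_-f^\sim)^\sim .$$

Finally, $[x;y]$ is a block column, and

$$b_j(s)=\frac{s-\bar\alpha_j}{s+\alpha_j},\qquad\Theta=b_1\cdots b_k .$$

## 2. The subspace iteration as a factorization

Let $S_0$ be the $k\times k$ upper bidiagonal matrix with diagonal $\boldsymbol\alpha$ and unit superdiagonal. Put $S=S_0\otimes I_p$ and $E=e_1^*\otimes I_p$, and define $V$ and $T$ by

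$$VS-A^*V=C^*E,\qquad S^*T+TS=E^*E+V^*FV. \tag{2.1}$$

The pair $(E,S)$ is observable, so $T\succ0$. For distinct shifts, a similarity transformation brings this pair to the form $E=[I,\dots,I]$, $S=\operatorname{diag}(\boldsymbol\alpha)\otimes I_p$. The blocks of $V$ and $T$ then become

$$v_j=(\alpha_jI-A^*)^{-1}C^*,\qquad T_{ij}=\frac{I+v_i^*Fv_j}{\bar\alpha_i+\alpha_j}. \tag{2.2}$$

The next representation comes from [10, section 6]; see also [4]. We include a short proof that covers blocks and repeated shifts.

**Proposition 2.1.** *If all $\mathcal H+\alpha_jI$ are nonsingular, then $X_k=VT^{-1}V^*$.*

*Proof.* By continuity we may assume that the shifts are distinct and use (2.2). Write $\Theta(s)=1+\sum_j\rho_j/(s+\alpha_j)$. For $\xi\in\mathbb C^n$ let $[x_j;w_j]=(\mathcal H+\alpha_jI)^{-1}[\xi;0]$ and $y_j=Cx_j$. Then

$$w_j=v_jy_j,\qquad (A+\alpha_jI)x_j-Fv_jy_j=\xi .$$

Multiplying by $v_i^*$ and using $v_i^*A=\bar\alpha_iv_i^*-C$ gives

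$$v_i^*x_j=T_{ij}y_j+v_i^*\xi/(\bar\alpha_i+\alpha_j).$$

Let $[x;w]=\Theta(\mathcal H)[\xi;0]$ and $y=[\rho_1y_1;\dots;\rho_ky_k]$. Since $\Theta(\bar\alpha_i)=0$, we obtain $V^*x=Ty$. Hence $w=Vy=VT^{-1}V^*x$. These vectors $[x;w]$ fill the range of $[I;X_k]$. ∎

If some $\mathcal H+\alpha_jI$ is singular, we define $X_k$ by this formula. It is the continuous extension of (1.2), which the low rank recursion of [10] also computes.

**Example 2.2.** Let $A=\operatorname{diag}(-1,-4)$, $B=[-2;3]$ and $C=[3,6]$. Take $\alpha_1=2$, the optimal single ADI shift for $A$. Then $v_1=[1;1]$, $T=1/2$, and

$$A-FX_1=\begin{bmatrix}3&4\\-6&-10\end{bmatrix}.$$

The determinant is $-6$, so the first iterate destabilizes the system.

We now associate a matrix function with any $\Phi=\Phi(\infty)+C(sI-A)^{-1}B\in\mathcal R$. A nonzero constant term is needed only in the appendix. Put $Y=E^*\Phi(\infty)+V^*B$. The first equation in (2.1) gives

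$$E^*\Phi(s)-Y=(S^*-sI)V^*(sI-A)^{-1}B. \tag{2.3}$$

Thus $Y$ is the sum of the residues of $(sI-S^*)^{-1}E^*\Phi(s)$ in the right half plane. It is a linear function of the *samples* of $\Phi$, by which we mean its values at the points $\bar\alpha_j$, with derivatives at repeated points. Define

$$W=[E;-Y^*],\qquad S^*T+TS=W^*W,\qquad U(s)=I-W(sI+S)^{-1}T^{-1}W^*. \tag{2.4}$$

When $\Phi(\infty)=0$, this $T$ is the one in (2.1).

**Proposition 2.3.** *The function $U\in\mathcal R$ is unitary on the imaginary axis, $\det U=\Theta^p$, and $\Theta U^\sim\in\mathcal R$. Moreover,*

$$\mathcal N:=\begin{bmatrix}\Theta I_p&\Phi\\0&I_q\end{bmatrix}=UK\qquad\text{with } K,K^{-1}\in\mathcal R. \tag{2.5}$$

*If $\Phi(\infty)=0$, then $D:=[0,I]\,U^\sim[\Phi;I]$ satisfies*

$$\det(sI-A+FX_k)=\det(sI-A)\det D(s). \tag{2.6}$$

*Proof.* We have $U^\sim=I+WT^{-1}(sI-S^*)^{-1}W^*$ and

$$T^{-1}W^*WT^{-1}=(sI+S)T^{-1}-T^{-1}(sI-S^*).$$

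Together they give $UU^\sim=I$. Since $S-T^{-1}W^*W=-T^{-1}S^*T$, we get $\det U=\det(sI-S^*)/\det(sI+S)=\Theta^p$. The identity $\prod_j(S^*-\bar\alpha_jI)=0$ implies $\Theta U^\sim\in\mathcal R$. By (2.3),

$$U^\sim[\Phi;I]=[\Phi;I]-WT^{-1}V^*(sI-A)^{-1}B\in\mathcal R .$$

Hence $K=U^\sim\mathcal N\in\mathcal R$, and $\det K=1$ gives $K^{-1}\in\mathcal R$. When $\Phi(\infty)=0$, the last block row of this display reads $D=I+B^*X_k(sI-A)^{-1}B$, which proves (2.6). ∎

**Remark 2.4.** Replacing $A$ by $A-\imath\omega I$ and each $\alpha_j$ by $\alpha_j+\imath\omega$ leaves $X_k$ unchanged. It replaces the argument $s$ of $\Phi$, $\Theta$ and $U$ by $s+\imath\omega$. We may therefore move any point of the imaginary axis to the origin.

## 3. A Landau constant for the shifts

For scalar $f\in\mathcal R$, the function $\Theta P_-(f/\Theta)$ is the strictly proper rational interpolant to $f$ with nodes $\bar\alpha_j$ and poles $-\alpha_j$. The norm of this interpolation operator is

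$$\Lambda=\Lambda(\boldsymbol\alpha)=\sup\{\|P_-(f/\Theta)\|_\infty:\ f\in\mathcal R\text{ scalar},\ \|f\|_\infty\le1\}.$$

To estimate it we use the unit vectors $e_x(s)=\sqrt{2x}/(s+x)$ of $H^2$, for $x>0$. If $\varphi$ is scalar, rational and bounded on the axis, the residue theorem gives $\langle\varphi e_x,e_x^\sim\rangle=2x\,(P_-\varphi)'(-x)$. Therefore

$$(P_-\varphi)(0)=\int_0^\infty\langle\varphi e_x,e_x^\sim\rangle\,\frac{dx}{2x}. \tag{3.1}$$

We also record that

$$\int_0^\infty(1-|b_j(x)|^2)\frac{dx}{x}=\int_0^\infty\frac{4\Re\alpha_j}{|x+\alpha_j|^2}\,dx\le4. \tag{3.2}$$

**Proposition 3.1.** *Let $\ell=\sup_{\omega\in\mathbb R}\int_0^\infty(1-|\Theta(x+\imath\omega)|^2)\,dx/x$. Then:*

*(i) $\ell/(2\pi)\le\Lambda\le\ell/2\le2k$.*

*(ii) If $|\Theta|\le\delta$ on $[a,b]\subset(0,\infty)$, then $\Lambda\ge\frac{1-\delta}{\pi}\log\frac ba$.*

*(iii) $\|P_-(f/\Theta^j)\|_\infty\le j\pi\Lambda\|f\|_\infty$ for all scalar $f\in\mathcal R$ and $j\ge1$.*

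*Proof.* Put $\kappa_x=(1-\overline{\Theta(x)}\Theta)e_x$, so that $\|\kappa_x\|^2=1-|\Theta(x)|^2$. The function $(e_x^2-\kappa_x^2)f/\Theta$ is analytic in the right half plane and is $O(s^{-2})$, so its integral over the axis vanishes. Consequently,

$$|\langle(f/\Theta)e_x,e_x^\sim\rangle|\le\|f\|_\infty(1-|\Theta(x)|^2).$$

By (3.1) and translation, $\Lambda\le\ell/2$. The inequality $1-|\Theta|^2\le\sum_j(1-|b_j|^2)$ and (3.2) give $\ell\le4k$.

For the lower bounds, consider

$$g_x(s)=(\Theta(s)-\Theta(x))\frac{2s}{x^2-s^2}\in\mathcal R .$$

The quotient $g_x/\Theta$ vanishes at $0$ and at $\infty$. Since $1/\Theta(-x)=\overline{\Theta(x)}$, we have $P_+(g_x/\Theta)=-(1-|\Theta(x)|^2)/(s+x)$. Hence

$$P_-(g_x/\Theta)(0)=(1-|\Theta(x)|^2)/x .$$

The function $\int_a^bg_x\,dx$ is a uniform limit of elements of $\mathcal R$, and its supremum norm is at most $\pi(1+\delta)$. Thus

$$\pi(1+\delta)\Lambda\ge\int_a^b(1-|\Theta(x)|^2)\frac{dx}x .$$

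This proves (ii). Taking $\delta=1$, letting $a\to0$ and $b\to\infty$, and translating completes (i). Finally, (iii) follows by applying (i) to $\Theta^j$ and to $\Theta$, because $1-|\Theta|^{2j}\le j(1-|\Theta|^2)$. ∎

The bound $\Lambda\le2k$ also follows from the classical estimate by twice the sum of the Hankel singular values [6].

## 4. Considerations on closed loop stability

Although $U$ depends nonlinearly on $\Phi$, its Lipschitz constant is bounded by the norm of the linear interpolation operator. This holds whatever the size of $\Phi$. A dot denotes $\partial/\partial t$.

**Proposition 4.1.** *Let $U_t$ be associated with $\Phi_0+t\Delta$, where $\Phi_0,\Delta\in\mathcal R$ and $t$ is real. Then $\|\dot U_t\|_\infty\le\Lambda\|\Delta\|_\infty$.*

*Proof.* By (2.4), $U_t$ is smooth in $t$. The function $\Omega=U^\sim\dot U$ satisfies $\Omega^\sim=-\Omega$ and $\Omega(\infty)=0$. The norm of a skew-Hermitian matrix equals its numerical radius, so

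$$\|\dot U(\imath\omega)\|=\|\Omega(\imath\omega)\|\le2\max_{\|y\|=1}|y^*(P_-\Omega)(\imath\omega)\,y|. \tag{4.1}$$

Let $L=\dot{\mathcal N}\mathcal N^{-1}=\begin{bmatrix}0&\Delta\\0&0\end{bmatrix}$. Differentiating (2.5) gives $U^\sim LU=\Omega+\dot KK^{-1}$. The last term belongs to $\mathcal R$, so

$$P_-\Omega=P_-(U^\sim LU). \tag{4.2}$$

For a unit vector $y$, the function $f=\Theta\,y^*U^\sim LUy$ belongs to $\mathcal R$. The numerical radius of $L(\imath\omega)$ is at most $\|\Delta\|_\infty/2$, so $\|f\|_\infty\le\|\Delta\|_\infty/2$. The result now follows from (4.1), (4.2) and the definition of $\Lambda$. ∎

**Lemma 4.2.** *Let $\Phi(\infty)=0$, and let $U_t$ be associated with $t\Phi$. If*

$$\int_0^1\|\dot U_t\|_\infty\,dt+\arctan\|\Phi\|_\infty<\frac\pi2,$$

*then $X_k$ is stabilizing.*

*Proof.* Replace $B$ by $tB$. The closed loop matrix of the $k$th iterate is continuous in $t$ and equals $A$ at $t=0$. If it is not stable at $t=1$, it has an eigenvalue $\imath\omega$ at some $t=\tau\in(0,1]$. By (2.6), there are a unit vector $y$ and a vector $z\ne0$ with

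$$U_\tau(\imath\omega)[y;0]=[\tau\Phi(\imath\omega)z;\,z].$$

The curve $t\mapsto U_t(\imath\omega)[y;0]$ lies on the unit sphere. It starts in $\mathbb C^p\oplus0$, because $U_0$ is block diagonal. At $t=\tau$ it makes an angle of at least $\pi/2-\arctan\|\Phi\|_\infty$ with that subspace. Its length is at least this angle, which contradicts the hypothesis. ∎

We can now state the main result. The proof of its second part is given in the appendix.

**Theorem 4.3.** *There is an absolute constant $c_0$ such that the following hold for every $k$ and all shifts $\boldsymbol\alpha$ with positive real part.*

*(i) If $A$ is stable and $\Lambda\|\Phi\|_\infty+\arctan\|\Phi\|_\infty<\pi/2$, then $X_k$ is stabilizing.*

*(ii) Let $\Lambda>c_0$ and $0<a<b$. There are a real diagonal $A$ with spectrum in $[-b,-a]$ and complex vectors $B$, $C^*$ such that*

$$\|\Phi\|_\infty\le\frac{\pi}{2(\Lambda-c_0)}$$

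*and $A-FX_k$ has an eigenvalue with positive real part.*

*In particular, $\Lambda-c_0\le\pi/(2\gamma(\boldsymbol\alpha))\le\Lambda+1$.*

Part (i) follows from Proposition 4.1 and Lemma 4.2. Since $\arctan x\le x$, it gives the upper bound on $\pi/(2\gamma)$. The lower bound follows from (ii) when $\Lambda>c_0$ and is trivial otherwise.

**Remark 4.4.** The direct sum of the system in (ii) and its complex conjugate is unitarily equivalent to a real system with the same gain. Hence (ii) also holds with real data and $p=q=2$.

### 4.1. Common choices of the shifts

**Corollary 4.5.**

*(i) If all shifts lie in $[a,b]\subset(0,\infty)$ and $|\Theta|\le\delta$ on $[a,b]$, then*

$$\frac{1-\delta}\pi\log\frac ba-c_0\le\frac\pi{2\gamma(\boldsymbol\alpha)}\le\frac12\log\frac ba+\log(4k)+2 .$$

*(ii) For one shift repeated $k$ times, $\gamma(\boldsymbol\alpha)\sim\pi^2/(4\log k)$ as $k\to\infty$.*

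*(iii) For every sequence of shifts satisfying the non-Blaschke condition, $\gamma(\alpha_1,\dots,\alpha_k)\to0$.*

*Proof.* (i) The lower bound follows from Proposition 3.1(ii). For the upper bound, note that

$$1-|\Theta(x+\imath\omega)|^2\le\min\{1,\,4kx/a,\,4kb/x\}.$$

This gives $\ell\le2+\log(16k^2b/a)$, and Proposition 3.1(i) applies.

(ii) After translation and scaling, the shift is $1$. In the variable $z=b_1(s)$ we have $P_-(f/\Theta)=z^{-k}f_k(z)-f_k(1)$, where $f_k$ is the Taylor polynomial of $f$ of degree $k-1$. Landau's theorem [9] bounds $|f_k|$ on the unit circle by $(\pi^{-1}+o(1))\log k$, uniformly over $\|f\|_\infty\le1$. Thus $\Lambda\le(2/\pi+o(1))\log k$.

On the interval $[\log k/k,\ k/\log k]$ we have $|\Theta|\le k^{-2}$, so Proposition 3.1(ii) gives the matching lower bound.

(iii) The products $\Theta$ tend to zero uniformly on every $[a,b]\subset(0,\infty)$. Hence $\Lambda\to\infty$ by Proposition 3.1(ii). ∎

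For Hermitian $A$ with spectrum in $[-b,-a]$, making $|\Theta|$ small on $[a,b]$ is exactly the ADI shift problem. By (i), when $b/a$ is large, good ADI shifts necessarily have a critical gain of order at most $1/\log(b/a)$.

## 5. The worst choice of $k$ shifts

Proposition 4.1 bounds the integral in Lemma 4.2 by $2k\|\Phi\|_\infty$. To find the exact worst case we improve this to $2k\arctan\|\Phi\|_\infty$. The improved bound resembles the sums of angles that occur in $\nu$-gap model reduction [14].

**Proposition 5.1.** *Let $g=\|\Phi\|_\infty\le1$, and let $U_t$ be associated with $t\Phi$. For $0<t\le1$,*

$$\|\dot U_t\|_\infty\le\frac{2kg}{1+t^2g^2}.$$

*Proof.* By Remark 2.4 it suffices to estimate $\dot U(0)$. Put $\theta=\arctan(tg)\le\pi/4$ and $J=\operatorname{blkdiag}(0,I_q)$. In the notation of Proposition 4.1, $tL=\mathcal NJ\mathcal N^{-1}-J$. Since $KJK^{-1}\in\mathcal R$, (4.2) becomes $tP_-\Omega=-P_-(U^\sim JU)$. By (4.1) and (3.1),

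$$t\|\dot U(0)\|\le\max_{\|y\|=1}\int_0^\infty|\langle JUye_x,\,Uye_x^\sim\rangle|\,\frac{dx}x. \tag{5.1}$$

*Reduction of the integrand.* Fix $y$, and fix $x$ with $\Theta(x)\neq0$. Let $\widehat U=\Theta U^\sim\in\mathcal R$, and define

$$\xi=\bigl(U-\Theta\,\widehat U(x)^*\bigr)ye_x=\Theta P_-(Uye_x/\Theta),\qquad \eta=(U-U(x))ye_x^\sim=P_+(Uye_x^\sim).$$

By orthogonality of the ranges of $P_+$ and $P_-$,

$$\|\xi\|^2=1-\|\widehat U(x)^*y\|^2,\qquad\|\eta\|^2=1-\|U(x)y\|^2 .$$

We have $\eta\perp UH^2$. The space $\Theta H^2$ is invariant under $J$ and is contained in $UH^2$. It follows that $\xi\in UH^2$, so that $\xi\perp\eta$, and that the inner product in (5.1) equals $\langle\xi,J\eta\rangle$.

Write $\eta=[\eta_1;\eta_2]$. By (2.5), $\eta$ is orthogonal to $[t\Phi\eta_2;\eta_2]$, which gives $\|\eta_2\|\le tg\|\eta_1\|$. Thus $\|J\eta\|=\|\eta\|\sin\theta'$ for some $\theta'\in[0,\theta]$. The component of $J\eta$ orthogonal to $\eta$ has norm $\|\eta\|\sin\theta'\cos\theta'$. Hence

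$$|\langle\xi,J\eta\rangle|\le\tfrac12\sin\theta\cos\theta\,(\|\xi\|^2+\|\eta\|^2). \tag{5.2}$$

*Estimate of the norms.* Since $\widehat U(x)\widehat U(x)^*=|\Theta(x)|^2(U(x)^*U(x))^{-1}$, there is a singular value $\sigma$ of $U(x)$ such that

$$\|\xi\|^2+\|\eta\|^2\le(1-\sigma^2)+(1-\sigma'^2),\qquad\sigma'=|\Theta(x)|/\sigma .$$

The maximum principle for $U$ and $\widehat U$ gives $\sigma,\sigma'\le1$. Let $\beta_j=|b_j(x)|$, and let $\beta_m$ be the smallest of these numbers. We claim that $\min(\sigma,\sigma')\le\beta_m$.

Let $U_\circ K_\circ$ be the factorization (2.5) for $t\Phi$ and the single shift $\alpha_m$. By (2.4), $U_\circ=I-(1-b_m)\Pi$ with $\Pi$ an orthogonal projection. The singular values of $U_\circ(x)$ are therefore $1$ and $\beta_m$. Moreover, $U=U_\circ U'$ with

$$U'=K_\circ\operatorname{blkdiag}((\Theta/b_m)I,\,I)\,K^{-1}.$$

Both $U'$ and $(\Theta/b_m)U'^{-1}$ belong to $\mathcal R$ and are unitary on the axis. So the singular values of $U'(x)$ lie in $[|\Theta(x)|/\beta_m,1]$. Every singular value of $U(x)$ is thus at most $\beta_m$ or at least $|\Theta(x)|/\beta_m$, which proves the claim.

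Since $\sigma\sigma'=\prod_j\beta_j$, the claim shows that $(-\log\sigma,-\log\sigma')$ majorizes $(-\log\beta_j)_j$ after padding with zeros. The function $\tau\mapsto1-e^{-2\tau}$ is concave and vanishes at zero. Therefore

$$(1-\sigma^2)+(1-\sigma'^2)\le\sum_j(1-\beta_j^2).$$

Combining this with (5.1), (5.2) and (3.2) gives $t\|\dot U(0)\|\le2k\sin\theta\cos\theta$, as required. ∎

**Theorem 5.2.** *Let $\gamma_k=\tan(\pi/(4k+2))$. If $A$ is stable and $\|\Phi\|_\infty<\gamma_k$, then $X_k$ is stabilizing for every choice of shifts with positive real part.*

*For every $g>\gamma_k$ there are $k$ positive shifts and real data with $p=q=1$, $n=k+1$, $A$ diagonal and stable, and $\|\Phi\|_\infty\le g$, for which $A-FX_k$ has a positive eigenvalue.*

*Proof.* Since $\gamma_k<1$, Proposition 5.1 applies. It bounds the left-hand side in Lemma 4.2 by $(2k+1)\arctan\|\Phi\|_\infty<\pi/2$. This proves the first assertion.

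For the second, decrease $g$ if necessary so that $\theta=\arctan g$ satisfies $\pi/2<(2k+1)\theta<3\pi/2$. For small $\varepsilon>0$ take

$$\alpha_j=\varepsilon^{2j-1},\qquad\Phi(s)=\frac g{s+1}\prod_{j=1}^k\frac{s-\varepsilon^{2j}}{s+\varepsilon^{2j}} .$$

This function has norm $g$ and a real diagonal realization of order $k+1$. Put $\theta_j=(-1)^{j-1}\theta$. Then $\Phi(0)=\tan\theta_{k+1}$, and $\Phi(\alpha_j)\to\tan\theta_j$ as $\varepsilon\to0$.

Use the diagonal form of $S$, and scale the columns $w_j$ of $W$ to unit length. Neither step changes $U$. Then $w_j\to[\cos\theta_j;-\sin\theta_j]$, and

$$U^\sim(0)=I-W(ST)^{-1}W^*,\qquad(ST)_{ij}=\frac{\alpha_i}{\alpha_i+\alpha_j}\,w_i^*w_j .$$

In the limit, $ST$ is upper triangular, with diagonal entries $1/2$ and entries $w_i^*w_j$ above the diagonal. The formula for $U^\sim(0)$ thus becomes the compact WY representation [12] of the product $H_1\cdots H_k$ of the reflections $H_j=I-2w_jw_j^*$. This can also be checked by induction on $k$.

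On vectors $[\sin\phi;\cos\phi]$, the limiting reflection $H_j$ acts by $\phi\mapsto2\theta_j-\phi$. The product therefore sends the angle $\theta_{k+1}$ to $(2k+1)\theta$, and

$$D(0)\longrightarrow\frac{\cos((2k+1)\theta)}{\cos\theta}<0 .$$

The function $D$ is real and continuous on $[0,\infty]$, with $D(\infty)=1$. For small $\varepsilon$ it has a positive zero, and (2.6) completes the proof. ∎

In particular, a single step is always safe below the gain $1/\sqrt3$, and this constant cannot be increased.

## 6. Subspace iteration for symmetric data

All the destabilized systems above have a Hermitian matrix $A$. If the inputs and outputs are also collocated, instability cannot occur.

**Theorem 6.1.** *Let $A=A^*\prec0$ and $F=G\succeq0$. Then $X_k$ is stabilizing for every $k$ and all shifts with positive real part.*

*Proof.* The matrix $\mathcal H$ is Hermitian, with $n$ negative and $n$ positive eigenvalues. Choose $[Q_1;Q_2]$ with orthonormal columns such that $\mathcal H[Q_1;Q_2]=-[Q_1;Q_2]M$, where $M\succ0$ is diagonal. Then

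$$\mathcal H=Q\begin{bmatrix}-M&0\\0&M\end{bmatrix}Q^*,\qquad Q=\begin{bmatrix}Q_1&-Q_2\\Q_2&Q_1\end{bmatrix}\ \text{unitary}.$$

Since $A=-Q_1MQ_1^*+Q_2MQ_2^*\prec0$, the block $Q_1$ is nonsingular, and $Z=Q_1^{-1}Q_2$ satisfies $ZMZ^*\prec M$. The relation $QQ^*=I$ shows that $Z=Z^*$. Hence $M^{-1/2}ZM^{1/2}$ and its adjoint are strict contractions, which gives

$$\|Z\|<1,\qquad ZMZ\prec M,\qquad ZM^{-1}Z\prec M^{-1}.$$

Fix a real $\omega$. The last two inequalities show that

$$\|\Gamma^{-1/2}Z\Gamma^{1/2}\|<1 \tag{6.1}$$

for $\Gamma=M$ and for $\Gamma=M+\omega^2M^{-1}$. Apply the three lines theorem to the family $\Gamma=M^{1-w}(M+\omega^2M^{-1})^w$, $0\le\Re w\le1$. At $w=1/2$ it gives (6.1) for $\Gamma=(M^2+\omega^2I)^{1/2}$. We use this $\Gamma$ from now on.

We have $Q^*[I;0]=[I;-Z]Q_1^*$ and $\Theta(-M)^{-1}=\Theta(M)^*$. With $Z_k=\Theta(M)Z\Theta(M)^*$, the iteration therefore gives

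$$[I;X_k]\,Q_1(I+ZZ_k)=Q\,[I;-Z_k].$$

By continuity this also holds when some $\mathcal H+\alpha_jI$ is singular. Multiplication by $[I,0]\mathcal H$ shows that $A-FX_k$ is similar to $L_1$, where

$$L_t=(I+tZZ_k)^{-1}(-M+tZMZ_k),\qquad0\le t\le1 .$$

If $\imath\omega$ were an eigenvalue of $L_t$, then $I-tR$ would be singular, with $R=(M+\imath\omega I)^{-1}Z(M-\imath\omega I)Z_k$. However, setting $\widetilde Z=\Gamma^{-1/2}Z\Gamma^{1/2}$, we have

$$\Gamma^{1/2}R\,\Gamma^{-1/2}=\bigl[\Gamma(M+\imath\omega I)^{-1}\bigr]\,\widetilde Z\,\bigl[\Gamma^{-1}(M-\imath\omega I)\Theta(M)\bigr]\,\widetilde Z^*\,\Theta(M)^* .$$

Every factor is a contraction, and $\|\widetilde Z\|<1$ by (6.1). So $R$ has spectral radius less than one, and no $L_t$ has an imaginary eigenvalue. Since $L_0=-M$ is stable, so is $L_1$. ∎

Rescaling $X$ extends the theorem to $F=cG$ with any $c>0$, that is, to any scalar control weight.

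## 7. Conclusions

For stable $A$ and $X_0=0$, a scalar interpolation constant of the shifts determines $\pi/(2\gamma)$ up to an additive absolute constant, which we have not tried to optimize. The worst case over $k$ shifts is known exactly, and symmetric collocated systems are never destabilized.

The sufficient conditions hold however the shifts were obtained, including adaptively. The destabilizing systems are built after the shifts are fixed, and in Theorem 4.3(ii) their dimension and $\|B\|$ may be large. They do not show that a particular adaptive strategy fails. Nor do they contradict the fact that, for a fixed system, a convergent sequence of iterates is eventually stabilizing.

## Appendix

This appendix proves Theorem 4.3(ii). The idea is to take $\Phi$ close to $\pi/(2\Lambda)$ times an extremal function for $\Lambda$. The factorization (2.5) is then described, up to $O(1/\Lambda)$, by a $2\times2$ Zakharov–Shabat system. The constant $\pi/2$ is also the classical threshold for eigenvalues of such systems [7], although we do not use that result. Every $O(\cdot)$ below has an absolute constant.

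Assume $h=1/\Lambda\le1$. The quantity $P_-(f/\Theta)(\imath\omega)$ depends continuously on $\omega$ and on the samples of $f$, and it tends to zero as $|\omega|\to\infty$. The samples of analytic functions bounded by one form a compact set. By the Schur–Nevanlinna algorithm, each point of this set is attained by a rational function bounded by one. The supremum defining $\Lambda$ is therefore attained.

After a translation, we thus have $f_0\in\mathcal R$ with $\|f_0\|_\infty\le1$ such that $u=f_0/\Theta$ satisfies $(P_-u)(0)=\Lambda$. The functional $f\mapsto hP_-(uf)(0)$ on $\mathcal R$ has norm one and maps $1$ to $1$. By the Hahn–Banach and Riesz theorems, there is a probability measure $\mu$ on $\imath\mathbb R\cup\{\infty\}$ with

$$hP_-(uf)(0)=\int f\,d\mu\qquad\text{for all scalar } f\in\mathcal R. \tag{A.1}$$

This measure obeys an approximate chain rule.

**Lemma A.1.** *For $i=1,2,3$, let $z_i,v_i\in\mathcal R$ be scalar functions with*

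$$\|z_i\|_\infty\le1,\qquad\|v_i\|_\infty\le4,\qquad P_-(z_i^\sim)=hP_-(uv_i).$$

*Let $\Psi(\xi,\eta)$ be entire on $\mathbb C^3\times\mathbb C^3$ and bounded by $m$ on the polydisc of radius $13$. Then $\psi=\Psi(z,\bar z)$ satisfies*

$$\psi(0)-\psi(\infty)=\int\sum_i\bigl(\bar v_i\,\partial_{\xi_i}\Psi+v_i\,\partial_{\eta_i}\Psi\bigr)(z,\bar z)\,d\mu+O(hm).$$

*Proof.* By Taylor approximation we may assume that $\Psi$ is a polynomial. Then $\psi=\Psi(z,z^\sim)$ is rational. By hypothesis, $y=z^\sim-huv$ has entries in $\mathcal R$, and they are bounded by $5$. Expand

$$\Psi(z,y+\tau v)=\sum_j\tau^j\psi_j .$$

Each $\psi_j$ belongs to $\mathcal R$, and Cauchy's estimate on $|\tau|=2$ gives $\|\psi_j\|_\infty\le2^{-j}m$. Substituting $\tau=hu$ gives $\psi=\sum_jh^ju^j\psi_j$.

The term $j=0$ does not contribute to $(P_-\psi)(0)$. By Proposition 3.1(iii), the terms with $j\ge2$ contribute at most

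$$\sum_{j\ge2}j\pi h^{j-1}2^{-j}m=O(hm).$$

By (A.1), the term $j=1$ contributes $\int\psi_1\,d\mu$, where $\psi_1=\sum_iv_i\,\partial_{\eta_i}\Psi(z,y)$. On the axis $y=\bar z+O(h)$, so Cauchy's estimates for the second derivatives give

$$(P_-\psi)(0)=\int\sum_iv_i\,\partial_{\eta_i}\Psi(z,\bar z)\,d\mu+O(hm).$$

Now apply this formula to $\psi^\sim$, which comes from the polynomial $\overline{\Psi(\bar\eta,\bar\xi)}$, and conjugate. This gives

$$(P_+\psi)(0)=\int\sum_i\bar v_i\,\partial_{\xi_i}\Psi(z,\bar z)\,d\mu+O(hm).$$

Adding the last two formulas proves the lemma. ∎

*Proof of Theorem 4.3(ii).* Let $z_3=(hP_-u)^\sim\in\mathcal R$. Then $\|z_3\|_\infty\le1$, $z_3(0)=1$ and $z_3(\infty)=0$. For a complex parameter $\zeta$ with $|\zeta|\le1$, put

$$c(r)=\frac\pi2(1+\zeta r),\qquad\bar c(r)=\frac\pi2(1+\bar\zeta r),\qquad\Phi_\zeta=hf_0\,c(z_3).$$

We shall choose $\zeta=O(h)$ so that $D$ has a zero in the right half plane.

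*A first integral.* The function $U$ associated with $\Phi_\zeta$ is $2\times2$, is unitary on the axis, and has determinant $\Theta$. It therefore has the form

$$U=\begin{bmatrix}\Theta z_1^\sim&\Theta z_2^\sim\\-z_2&z_1\end{bmatrix},$$

where $z_1,z_2\in\mathcal R$ are bounded by one, $z_1(\infty)=1$ and $z_2(\infty)=0$. The first row of $K^{-1}=\mathcal N^{-1}U$ is

$$\bigl[\,z_1^\sim+hu\,c(z_3)z_2,\quad z_2^\sim-hu\,c(z_3)z_1\,\bigr],$$

and it belongs to $\mathcal R$. Hence Lemma A.1 applies with $v=(-c(z_3)z_2,\ c(z_3)z_1,\ 1)$.

Let the $2\times2$ matrix function $Z$ solve

$$(\partial_{\xi_3}+\partial_{\eta_3})Z=\begin{bmatrix}0&-\bar c(\eta_3)\\c(\xi_3)&0\end{bmatrix}Z,\qquad Z(\xi_3,-\xi_3)=I .$$

This is a linear differential equation in $(\xi_3+\eta_3)/2$, with parameter $(\xi_3-\eta_3)/2$. So $Z$ is entire, $\det Z=1$, and $Z$ is bounded on compact sets uniformly in $|\zeta|\le1$.

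Apply Lemma A.1 to both entries of $\Psi=Z(\xi_3,\eta_3)^{-1}[\xi_1;\eta_2]$. On the axis we have $\bar v_1=-\bar c(\bar z_3)\bar z_2$, $v_2=c(z_3)z_1$ and $v_3=1$. The integrand in the lemma therefore vanishes identically, and

$$[z_1(0);\overline{z_2(0)}]=Z(1,1)e_1+O(h).$$

*The value of $D(0)$.* The vector $y(r)=Z(r,r)e_1$ solves

$$y_1'=-\bar c(r)y_2,\qquad y_2'=c(r)y_1,\qquad y(0)=e_1 .$$

At $\zeta=0$ the solution is $[\cos(\pi r/2);\sin(\pi r/2)]$. Variation of constants gives

$$
\begin{aligned}
y_1(1)&=-\frac\pi2\int_0^1r\Bigl(\zeta\cos^2\frac{\pi r}2+\bar\zeta\sin^2\frac{\pi r}2\Bigr)dr+O(|\zeta|^2)\\
&=-\frac\pi4\Re\zeta+\frac\imath\pi\Im\zeta+O(|\zeta|^2).
\end{aligned}
$$

Also, $D=z_1^\sim+z_2\Phi_\zeta/\Theta$ and $\|\Phi_\zeta\|_\infty\le\pi h$. Thus, for an absolute constant $c_1\ge1$,

$$\Bigl|D(0)+\frac\pi4\Re\zeta+\frac\imath\pi\Im\zeta\Bigr|\le c_1(|\zeta|^2+h). \tag{A.2}$$

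Put $\kappa=3\pi c_1$ and $c_0=\kappa^2$, and assume $\Lambda>c_0$. On the circle $|\zeta|=\kappa h$, the real-linear term in (A.2) has modulus at least $3c_1h$, while the right-hand side is less than $2c_1h$. Hence $\zeta\mapsto D(0)$ has nonzero winding number on this circle. On the closed disc $|\zeta|\le\kappa h$,

$$\|\Phi_\zeta\|_\infty\le\frac\pi2h(1+\kappa h)<\frac\pi{2(\Lambda-c_0)}. \tag{A.3}$$

*A diagonal realization.* Write $\Phi_\zeta=\varphi_0+\zeta\varphi_1$. First multiply $\varphi_0$ and $\varphi_1$ by $\lambda/(s+\lambda)$, with $\lambda>0$ large. This makes them strictly proper and preserves both (A.3) and their values at $0$. Their samples change arbitrarily little.

Next let $\Sigma$ be the segment $[-b,-a]$, translated as in Remark 2.4. Approximate both functions uniformly by linear combinations of the fractions $1/(s-\nu)$, $\nu\in\Sigma$. This is possible by the Hahn–Banach theorem. Indeed, a measure on the axis that annihilates these fractions has a Cauchy transform vanishing on $\Sigma$, and hence on the whole left half plane. It then annihilates every strictly proper element of $\mathcal R$.

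The resulting family has a realization with a fixed diagonal $A$ whose spectrum lies in $\Sigma$, with $C=[1,\dots,1]$, and with $B$ affine in $\zeta$. By (2.4), $D(0)$ is a continuous function of $\Phi(0)$ and of the samples. For sufficiently accurate approximations, both the winding number and (A.3) are therefore preserved.

By continuity, $\zeta\mapsto D(\delta)$ has the same winding number for small $\delta>0$. Consequently $D(\delta)=0$ for some $|\zeta|<\kappa h$. By (2.6), $\delta$ is an eigenvalue of $A-FX_k$. Undoing the translation makes $A$ real and preserves the real part of this eigenvalue. ∎
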